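# Non-Identifiability of Model Properties by Comparison of Two Learned Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger's criterion says that a space of queries cannot be identified by score maximization if two classes of models answer the queries differently, realize the same score features, and carry a bias that is orthogonal to these features. We give a simpler proof, which compares the biases of two learned models and makes one substitution. The proof shows, for every query space, that one of the two classes is never selected by a large dataset. For finite query spaces this gives the criterion as published. For infinite query spaces the published statement is false in general, as we show by a coin-tossing example. We determine exactly for which query spaces and pairs of classes it is valid, and derive all of these cases from the same comparison.

## 1 Introduction

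The Bayesian network structures $X\to Y$ and $Y\to X$ can fit any observational data equally well. A learner may break the tie by a prior preference. Since this preference does not depend on the data, it cannot favor the first structure on one dataset and the second on another, and so it cannot reveal the direction of the edge.

Jaeger [7, Proposition 1] extended this observation to a general criterion for non-identifiability, and applied it to Bayesian networks, probabilistic automata, and relational models. In the general setting the two structures become classes of models, and the preference, or *bias*, may take infinitely many values on each class. His proof, the only one known to us, orders the two classes by the suprema of their biases. It then infers that every model in the lower class is equaled or outscored by a model in the upper class. When the suprema coincide, this inference needs an additional argument about whether they are attained.

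The classes need not be ordered at all. If both could be learned, we would have one learned model from each, and comparing the biases of these two models already gives a contradiction. The substitution that produces the contradiction is implicit in [7]. What we remove is the analysis of suprema and the domination claim for an entire class. Deriving a contradiction from two observed choices is itself an old pattern, familiar from Samuelson's consistency condition for revealed preference [9].

The statement of the criterion also needs a correction. The definition of identifiability in [7] allows each query its own time of convergence, whereas the proof there only excludes a time of convergence common to all queries. A similar distinction is well known in inductive inference, between identification in the limit [6] and approximation [3, 4]. For finitely many queries the two notions agree, and the three applications in [7] all use finitely many queries. For infinitely many queries the published statement can fail, so we do not prove it without qualification. We prove it under a condition on the two classes, and show that this condition cannot be weakened.

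Our condition is topological in nature. It is related in spirit to the characterizations of learnability in [2, 5], although convergence here is defined by the queries and not by the observations. Another related result is that statistical hypotheses sharing a distribution admit no uniformly consistent test (see [8] for a recent account). That result concerns randomly sampled data. It does not apply to the setting of [7], where each model may be given its own ideal data sequence.

Section 2 recalls the framework, and Section 3 gives the proof. Section 4 contains the counterexample and determines the range of validity of the published statement. No result from the literature is used in the proofs.

## 2 Learning with Biased Score Functions

The notions in this section are from [7]. Let $\mathcal M$ be a set of models and $\mathcal D$ a set of datasets. A *score function* is a map $\sigma:\mathcal M\times\mathcal D\to\mathbb R$ such that $\sigma(\cdot,D)$ attains its maximum for every $D$. The nonempty set of maximizers is written $\mathcal M(\sigma,D)$, and its members are the models *learned* from $D$.

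We consider scores of the form
$$\sigma(M,D)=s\big(B(M),\boldsymbol F(M,D)\big),$$
where $B:\mathcal M\to\mathbb R$ is the *bias*, $\boldsymbol F:\mathcal M\times\mathcal D\to\mathbb R^k$ is a vector of *score features*, and $s$ is nondecreasing in its first argument. Such a score is written $\sigma(B,\boldsymbol F)$ and called *monotone in $B$*. For $C\subseteq\mathcal M$, we write $B(C)$, $\boldsymbol F(C,D)$ and $(B,\boldsymbol F)(C,D)$ for the sets of values of $B(M)$, $\boldsymbol F(M,D)$ and $(B(M),\boldsymbol F(M,D))$, respectively, as $M$ ranges over $C$.

**Definition 1.** *A* stratified dataspace *is a set $\mathcal D$ partitioned into sets $\mathcal D^{(n)}$, $n\ge1$, whose members are said to have size $n$. It carries a strict partial order $\prec$ such that $D\prec D'$ implies that $D'$ has greater size than $D$, and such that each $D\in\mathcal D^{(n)}$ precedes some member of $\mathcal D^{(n+1)}$.*

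In particular, in any sequence $D_1\prec D_2\prec\cdots$ the dataset $D_n$ has size at least $n$.

## 3 Identifiability

A *query space* is a set $\Phi$ of functions $\phi:\mathcal M\to\{0,1\}$. We write $M\equiv_\Phi M'$ if $M$ and $M'$ agree on every query. A *class* is an equivalence class $[M]_\Phi$ of this relation. A dataset $D$ *selects* a class $C$ if $\mathcal M(\sigma,D)\subseteq C$.

**Definition 2** ([7, Definition 3]). *$\Phi$ is* $(\mathcal D,\sigma)$-identifiable *if every $M\in\mathcal M$ admits a sequence $D_1\prec D_2\prec\cdots$ and thresholds $n_\phi$ $(\phi\in\Phi)$ such that*
$$\phi(N)=\phi(M)\qquad\text{for all }\phi\in\Phi,\ n\ge n_\phi,\ N\in\mathcal M(\sigma,D_n).\tag{1}$$

If the thresholds can be chosen independently of $\phi$, though possibly depending on $M$, we call $\Phi$ *simultaneously identifiable*. This says that $D_n$ selects $[M]_\Phi$ for all but finitely many $n$. For finite $\Phi$ the two notions coincide, since one can take the largest threshold.

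**Definition 3.** *Two distinct classes $C,C'$ are* matched *for $(B,\boldsymbol F)$ if there is an $n_0$ such that every dataset $D$ of size at least $n_0$ satisfies*

(i) $\boldsymbol F(C,D)=\boldsymbol F(C',D)$,

(ii) $(B,\boldsymbol F)(K,D)=B(K)\times\boldsymbol F(K,D)$ *for both $K=C$ and $K=C'$.*

*Datasets of size at least $n_0$ are then called* large.

These are exactly conditions (i) and (ii) of [7, Proposition 1]. That proposition asserts that if $\sigma(B,\boldsymbol F)$ is monotone in $B$ and two classes are matched, then $\Phi$ is not $(\mathcal D,\sigma)$-identifiable.

**Proposition 1.** *Let $\Phi$ be any query space, let $\sigma(B,\boldsymbol F)$ be monotone in $B$, and let $C,C'$ be matched classes. Then at least one of $C,C'$ is selected by no large dataset.*

*Proof.* Suppose that large datasets $D$ and $D'$ select $C$ and $C'$, respectively. Pick $M\in\mathcal M(\sigma,D)$ and $M'\in\mathcal M(\sigma,D')$. By symmetry, assume $B(M)\ge B(M')$. By (i) we have $\boldsymbol F(M',D')\in\boldsymbol F(C,D')$, so by (ii) some $N\in C$ satisfies
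$$B(N)=B(M),\qquad \boldsymbol F(N,D')=\boldsymbol F(M',D').$$
Monotonicity gives $\sigma(N,D')\ge\sigma(M',D')$. Hence $N\in\mathcal M(\sigma,D')\subseteq C'$, contradicting $C\cap C'=\emptyset$. ∎

Every increasing data sequence is eventually large. Proposition 1 therefore shows that **$\Phi$ is not simultaneously identifiable, and, if $\Phi$ is finite, not $(\mathcal D,\sigma)$-identifiable.** The first of these conclusions holds for arbitrary $\Phi$, and is the one with which the proof in [7] ends. The second extends to every query space containing the finite set $\Phi$, because identifiability passes to subsets. This is how the infinite language PCTL is treated in [7].

The following example shows the complication that is avoided by comparing two learned models.

*Example 1.* (Equal suprema) Let $\mathcal M=[0,1]$, with the single query "$M=1$", so that the classes are $C=[0,1)$ and $C'=\{1\}$. Let $\boldsymbol F$ be constant and $\sigma(M,D)=B(M)=M$. The classes are matched, and $\sup B(C)\ge\sup B(C')$. From this inequality the proof in [7] infers that some model in $C$ scores at least as well as the model $1$, which is false.

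The inference can be repaired by naming the classes so that, in a tie, $C$ attains the supremum if either class does. One then checks the cases of unequal suprema, an attained common supremum, and an unattained common supremum. None of these cases arises in the proof of Proposition 1, which uses only that any two bias values are comparable.

## 4 Infinite Query Spaces and Approachable Classes

With infinitely many queries, a class that is never selected may still be identified in the sense of Definition 2. The learned models can stay outside the class while eventually answering each query correctly. This happens even for maximum likelihood learning with countably many queries.

*Example 2.* (A counterexample to the unrestricted statement) Fix an irrational $\alpha\in(0,1)$ and let $\mathcal M=[0,1]\cup\{\alpha^*\}$. The model $\theta\in[0,1]$ is a coin with success probability $\theta$, and $\alpha^*$ is a second copy of the coin $\alpha$. The two copies will be approached from opposite sides, as in the double arrow space of Alexandroff and Urysohn [1].

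Let $\mathcal D^{(n)}=\{0,1\}^n$, with $\prec$ the proper prefix order. For a string $D$ of length $n$ with $k$ ones, put
$$F(\theta,D)=\theta^k(1-\theta)^{n-k},\qquad F(\alpha^*,D)=F(\alpha,D),$$
where $0^0=1$. Let $B=0$ and $\sigma=F$. The unique maximizer in $[0,1]$ is $k/n$. Since $k/n\ne\alpha$, we have
$$\mathcal M(\sigma,D)=\{k/n\}.\tag{2}$$

Let $\Phi$ consist of the queries $\phi_t$ for $t\in(\mathbb Q\cap[0,1])\cup\{\alpha\}$, where
$$\phi_t(\theta)=1\iff\theta>t,\qquad\phi_t(\alpha^*)=1\iff\alpha\ge t.$$
The rational thresholds separate coins with different success probabilities, and $\phi_\alpha$ separates $\alpha$ from $\alpha^*$. Thus $\{\alpha\}$ and $\{\alpha^*\}$ are distinct classes. They satisfy (i) because their likelihoods agree, and (ii) because they are singletons. All hypotheses of [7, Proposition 1] hold.

Nevertheless $\Phi$ is $(\mathcal D,\sigma)$-identifiable. For a target $\theta\in[0,1]$ put $k_n=\lfloor n\theta\rfloor$, and for the target $\alpha^*$ put $k_n=\lceil n\alpha\rceil$. In both cases $k_0=0$ and $k_{n+1}-k_n\in\{0,1\}$. Hence there is a sequence $D_1\prec D_2\prec\cdots$ in which $D_n$ has length $n$ and contains $k_n$ ones. By (2), the model learned from $D_n$ is $k_n/n$.

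- For the target $\theta$, we have $k_n/n\le\theta$ and $k_n/n\to\theta$. So $\phi_t(k_n/n)$ is always $0$ if $t\ge\theta$, and eventually $1$ if $t<\theta$.
- For the target $\alpha^*$, we have $k_n/n>\alpha$ and $k_n/n\to\alpha$. So $\phi_t(k_n/n)$ is always $1$ if $t\le\alpha$, and eventually $0$ if $t>\alpha$.

Thus (1) holds for every target.

The example uses the freedom in Definition 2 to choose a data sequence for each model, and makes no claim about learning from random samples. We now show that convergence from outside a class is the only way in which the published statement can fail.

**Definition 4.** *A class $C=[M]_\Phi$ is* approachable *if there are models $N_1,N_2,\ldots\notin C$ such that, for each $\phi\in\Phi$, we have $\phi(N_n)=\phi(M)$ for all but finitely many $n$.*

A class that is determined by its answers to finitely many queries is not approachable. In particular, a finite query space has no approachable classes.

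**Proposition 2.** *Fix $\mathcal M$, a query space $\Phi$, and distinct classes $C,C'$. The following are equivalent.*

(a) *Neither $C$ nor $C'$ is approachable.*

(b) *For every stratified dataspace $\mathcal D$ and every score function $\sigma(B,\boldsymbol F)$ that is monotone in $B$ and for which $C,C'$ are matched, $\Phi$ is not $(\mathcal D,\sigma)$-identifiable.*

*Proof.* (a)⇒(b). By Proposition 1, one of the classes, say $C=[M]_\Phi$, is selected by no large dataset. Suppose that $D_1\prec D_2\prec\cdots$ satisfies (1) for $M$. For each $n\ge n_0$ choose $N_n\in\mathcal M(\sigma,D_n)\setminus C$. By (1), these models show that $C$ is approachable, contrary to (a).

(b)⇒(a). Suppose that one of the classes, say $C$, is approachable through $N_1,N_2,\ldots$. We construct a counterexample to (b). Let $\mathcal D^{(n)}=\mathcal M\times\{n\}$, with $(M,j)\prec(M',k)$ iff $M=M'$ and $j<k$. Define $l:\mathcal D\to\mathcal M\setminus C$ by
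$$l(M,n)=\begin{cases}N_n&\text{if }M\in C,\\ M&\text{otherwise.}\end{cases}$$
Let $\sim$ be the equivalence relation obtained from $\equiv_\Phi$ by merging $C$ and $C'$ into one class. Using $\mathbf 1[\cdot]$ for the indicator of a condition, put
$$B(N)=\mathbf 1[N\notin C],\qquad F(N,D)=\mathbf 1[N\sim l(D)],\qquad\sigma=B+F.$$
This score is monotone in $B$. For each $D$ the function $F(\cdot,D)$ is constant on $C\cup C'$, which gives both (i) and (ii).

The model $l(D)$ attains the greatest possible score, namely $2$. Hence every $N\in\mathcal M(\sigma,D)$ satisfies $N\notin C$ and $N\sim l(D)$. Outside $C$ the relations $\sim$ and $\equiv_\Phi$ coincide, so $N\equiv_\Phi l(D)$. Finally, for every $M$ and $\phi$ we have $\phi(l(M,n))=\phi(M)$ for all but finitely many $n$. The sequence $D_n=(M,n)$ therefore satisfies (1), and $\Phi$ is $(\mathcal D,\sigma)$-identifiable. ∎

The implication (a)⇒(b) is the corrected form of Jaeger's criterion, with its original notion of identifiability. The converse serves only to show that no weaker condition on $\mathcal M,\Phi,C,C'$ would suffice.

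## 5 Conclusion

Jaeger's criterion rests on a comparison of two learned models. The class of the model with the higher bias contains a model with that bias and with the score features of the other, and this model is learned as well. The original proof was already brief, and the simplification lies in removing its suprema, its domination claim, and the case distinction needed to complete it.

The comparison excludes simultaneous identifiability for every query space. It excludes identifiability with query-dependent thresholds whenever neither matched class is approachable, which includes all finite query spaces. Example 2 shows that some restriction is necessary, and Proposition 2 shows that this one is exact.
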